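# THE VALUE OF TIME ORDER: BLOCK RANDOM FORESTS AND MINIMAX RATES FOR DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest is unaffected when its training sample is shuffled. We determine what this costs on a time series. For stationary $\beta$-mixing data with exogenous but serially dependent errors of finite variance, and for an arbitrary sequence of mixing coefficients, we find two minimax rates over Hölder classes: that of all estimators, and that of the estimators which ignore the time order. The costs of dependence and of dimension add in the first case and multiply in the second. Under every algebraic mixing rate, Breiman's forest and all other permutation-invariant methods therefore lose a power of the sample size in the worst case, whatever their tuning. A forest which grows each tree on a block of consecutive observations attains the faster rate, with the depth used for independent data and no knowledge of the mixing coefficients.

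**Mathematics Subject Classification.** 62M10, 62G08, 62C20.

*Keywords and phrases:* random forests, time series, block resampling, $\beta$-mixing, minimax rates.

## 1. Introduction

Breiman's random forests [4] were designed for independent observations, but they are routinely trained on time series. Consider a stationary sequence $(X_t,Y_t)_{t\in\mathbb Z}$ in $[0,1]^p\times\mathbb R$ with

$$Y_t=f(X_t)+\epsilon_t, \tag{1.1}$$

where $f$ has to be estimated from $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$. Each tree of a forest is grown on observations drawn uniformly from $\mathcal D_n$, so the time order plays no part. We call such a method *order-blind*. Kernel smoothers, boosting and penalised least squares are order-blind as well.

Goehry [7] extended the consistency theorem of [17] and the rate of [3] for centred forests to $\beta$-mixing sequences with independent errors. His rate is slower than for independent data, by a power of $n$ under algebraic mixing and by a logarithm under exponential mixing, and it requires shallower trees, tuned to the mixing exponent. He left dependent errors open, and suggested that a forest fed with blocks of observations might suit time series better. Block resampling was then tested numerically in [8]. This raises two questions. Does dependence really force shallower trees? Can blocks achieve something that no tuning of an ordinary forest can?

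We answer both. Suppose that the errors have finite variance and are centred given the present and past covariates, and that $f$ is $s$-Hölder. Let $\ell$ be the first lag at which the mixing coefficient is at most $\delta^2$. We prove that the number of observations needed for an accuracy of order $\delta$ is

$$\frac{\delta^{-p/s}+\ell}{\delta^2}\ \text{ for the best estimator},\qquad \frac{\delta^{-p/s}\times\ell}{\delta^2}\ \text{ for the best order-blind estimator}. \tag{1.2}$$

For $s\le1$, the second bound is attained by an ordinary tree of reduced depth. The first is attained by a block forest whose trees are as deep as for independent data. Polynomial leaves give the same results for $s>1$.

Several earlier works are related. Forests are known to be consistent for nonlinear autoregressions [5] and, in a generalised least squares version, under $\beta$-mixing errors [15]. The rates of independent data are available for mixing covariates when the errors are innovations [1, 24]. In linear regression on a Markov chain, a factor equal to the mixing time is unavoidable if the errors are not exogenous [12]. General upper bounds for empirical risk minimisers are given in [6, 25], and Neumann [14] showed, under regularity conditions on the dependence, that the unordered sample is close to an independent one.

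Two results are closer to ours. Yang [23] proved that, for independent covariates and dependent Gaussian errors, the minimax rate is the slower of the usual rate and the rate for estimating a mean. The first half of (1.2) extends this principle to dependent covariates, and the second half shows that the time order is then needed. Shihab, Akter and Sharma [18] report, for classification on a Markov chain, a gap between uniform bagging and an ensemble trained on contiguous portions of the data. Their gap is a power of the mixing time at the common rate $n^{-1/2}$, and it concerns particular resampling schemes. We know of no earlier result which separates all order-blind estimators from the others in this regression problem.

Sections 2 and 3 introduce the forests and the statistical framework. Section 4 bounds the error of the block forest, and Section 5 gives the two minimax rates. All proofs are in the appendices.

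## 2. Models

### 2.1. Centred trees

We use the partitions studied in [3, 7, 11].

**Algorithm 1: Centred partition**

**parameter:** number of leaves $\tau=2^D$.

Starting from $[0,1]^p$, repeat $D$ times:
- in each cell, choose a coordinate, either independently at random with probabilities $(p_{n,i})_{i\le p}$, or by taking the coordinates in turn (*cyclic* version);
- halve the cell along this coordinate.

We write $\Theta$ for the randomness of the partition and $A(x,\Theta)$ for the leaf containing $x$. Each leaf has volume $1/\tau$. The approximation error is measured by

$$\omega_\tau=\sup_x\mathbb E\big[\operatorname{osc}(f,A(x,\Theta))\big],\qquad \operatorname{osc}(f,A)=\sup_{y,z\in A}|f(y)-f(z)|.$$

### 2.2. Block forest

Let $L$ be a known bound on $|f|$, and let $T_L$ be the projection on $[-L,L]$.

**Algorithm 2: Block forest**

**input:** $\mathcal D_n$.

**parameters:** number of leaves $\tau\le n$, block length $b\le\tau$.

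**for** $j=1$ to $B=\lfloor n/b\rfloor$ **do**
- draw a partition $\Theta_j$, independently of the data and of the other trees;
- read the block $H_j=\{(j-1)b+1,\dots,jb\}$ in time order;
- store in each leaf the first response which falls in it.

**output at $x$:** the mean over the trees whose leaf at $x$ is not empty, truncated at $L$.

Let $V_j(x)$ be the indicator that $X_t\in A(x,\Theta_j)$ for some $t\in H_j$, and let $t_j(x)$ be the first such time. With $0/0=0$, the estimator is

$$\hat f_n(x)=T_L\Big(\frac1{N(x)}\sum_{j=1}^BV_j(x)Y_{t_j(x)}\Big),\qquad N(x)=\sum_{j=1}^BV_j(x). \tag{2.1}$$

For $b=1$ the estimator is order-blind. It is then an ordinary regression tree in the cyclic version, and a form of the kernel forest of [16] in the random version. For $b=\tau$, each tree has as many leaves as observations. A long stay of the covariate in one leaf then counts once per block instead of once per observation.

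Keeping only first visits is a device from Monte Carlo policy evaluation [19], and averaging estimates over time blocks is common in econometrics [10].

## 3. Statistical framework

The process $W_t=(X_t,Y_t)$ is strictly stationary. We denote by $\mu$ the law of $X_0$, and by $X$ a test point with law $\mu$, independent of everything else.

**Definition 3.1.** The coefficient $\beta(k)$ is the total variation distance between the joint law of $((W_t)_{t\le0},(W_t)_{t\ge k})$ and the product of its two marginals.

**Definition 3.2.** The errors are *exogenous* if $\mathbb E[\epsilon_t\mid X_u,\,u\le t]=0$. They are *strictly exogenous* if $\mathbb E[\epsilon_t\mid X_u,\,u\in\mathbb Z]=0$.

The innovations of an autoregression are exogenous. So is any centred error process independent of the covariates, however strong its serial dependence.

**Definition 3.3.** A possibly randomised estimator is *order-blind* if its conditional law given $\mathcal D_n$ is unchanged when the $n$ pairs are permuted.

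This includes Breiman's forest with any tuning, even one selected by out-of-bag error or by cross-validation on random folds.

**Definition 3.4.** Let $\mathcal M$ be a class of processes. A sequence $\rho_n$ is the *minimax rate* of a family of estimators over $\mathcal M$ if:

1. some estimators in the family satisfy $|\hat f_n(X)-f(X)|=O_{\mathbb P}(\rho_n)$ uniformly over $\mathcal M$;
2. for some $c>0$ and all large $n$, every estimator in the family satisfies $\sup_{\mathcal M}\mathbb P(|\hat f_n(X)-f(X)|\ge c\rho_n)\ge c$.

## 4. Results for the block forest

Fix a non-increasing sequence $1=\beta_0\ge\beta_1\ge\cdots$ tending to zero, and $q\in[2,\infty]$. We make two hypotheses.

- **H1:** $\beta(k)\le\beta_k$ for all $k\ge1$, and $\mu$ has a density between $1/\kappa$ and $\kappa$.
- **H2:** $|f|\le L$, the errors are exogenous, and $\mathbb E[|\epsilon_t|^q\mid X_t]\le\sigma^q$. For $q=\infty$, this means $|\epsilon_t|\le\sigma$.

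Dependence enters through the function

$$d(m)=\inf_{a\ge1}\Big\{\sqrt{v_a/m}+\beta_a^{1-1/q}\Big\},\qquad v_a=\sum_{k=0}^{a-1}\beta_k^{1-2/q},$$

where $v_a=a$ if $q=2$. It is the usual coupling bound on the error of a scalar mean computed from $m$ consecutive observations.

**Theorem 4.1.** *Assume **H1** and **H2**. For all $1\le b\le\tau\le n$, $k\ge1$ and $z>0$,*

$$\mathbb P\big(|\hat f_n(X)-f(X)|>z\big)\le4\beta_k+\frac{Ck}{z}\Big(\omega_\tau+\sqrt{\frac\tau n}+d\Big(\frac{nb}\tau\Big)\Big),$$

*where $C$ depends only on $\kappa$, $\sigma$ and $L$.*

Since $k$ can be any large constant, the bracket is the order of the error in probability. For independent observations it reduces to the familiar $\omega_\tau+\sqrt{\tau/n}$.

With $b=1$, the last term is $d(n/\tau)$: each leaf pays for dependence as if it had its own series of length $n/\tau$, which calls for shallow trees. With $b=\tau$, it is $d(n)$, whatever the depth. The best $\tau$ is then the same as for independent data.

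The mean squared error is controlled in the same way.

**Theorem 4.2.** *Assume **H1**, **H2** and $\sum_kk\beta_k<\infty$. If $b=\tau$, then for every $a\ge1$,*

$$\mathbb E\big[\hat f_n(X)-f(X)\big]^2\le C\Big(\omega_\tau^2+\frac\tau n+\frac an+\sqrt{\beta_a}\Big),$$

*where $C$ depends only on $\kappa$, $\sigma$, $L$ and $\sum_kk\beta_k$.*

If the errors are strictly exogenous, both theorems also hold when each leaf stores the average of its responses, as in a standard tree.

We now specialise to the sparse setting of [3, 7].

**Corollary 4.3.** *Assume **H1** and **H2**, with $\beta_k=O(k^{-r})$ for some $r>2$. Let $f$ be a Lipschitz function of $S\ge2$ coordinates, each of which is chosen with probability $1/S+O(1/\log n)$. Put $\alpha=-2\log_2(1-\frac1{2S})$ and take $b=\tau\asymp n^{1/(1+\alpha)}$. Then*

$$\mathbb E\big[\hat f_n(X)-f(X)\big]^2=O\big(n^{-\alpha/(1+\alpha)}\big).$$

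This is the exponent found by Klusowski [11] for independent data. It holds here with dependent errors and a tuning free of $r$. By comparison, Corollary 5.4 of [7] gives a rate only for $r>1+S\log2/0.75$. For $S=2$ and $r=4$, its exponent is $0.064$, while ours is $0.454$.

## 5. Results on minimax rates

### 5.1. The two rates

We add a smoothness hypothesis, for some $s>0$.

- **H3:** the partial derivatives of $f$ up to order $\lceil s\rceil-1$ are bounded by $L$, and those of highest order are $(s+1-\lceil s\rceil)$-Hölder with constant $L$.

Let $\mathcal M$ be the class of all stationary processes satisfying **H1**–**H3**. Our main result holds for an arbitrary sequence $(\beta_k)$.

**Theorem 5.1.** *Let $q=2$. Over $\mathcal M$, the minimax rate of all estimators is*

$$\rho_n=n^{-\frac s{2s+p}}+\inf_{a\ge1}\Big\{\Big(\frac an\Big)^{1/2}+\sqrt{\beta_a}\Big\},$$

*and the minimax rate of order-blind estimators is*

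$$\rho_n^{\rm blind}=\inf_{a\ge1}\Big\{\Big(\frac an\Big)^{\frac s{2s+p}}+\sqrt{\beta_a}\Big\}.$$

*For $s\le1$, the cyclic block forest attains $\rho_n$ with $b=\tau\asymp n^{p/(2s+p)}$. It attains $\rho_n^{\rm blind}$ with $b=1$ and $\tau\asymp(n/a)^{p/(2s+p)}$, where $a$ achieves the second infimum. Both lower bounds already hold for uniform covariates and strictly exogenous errors.*

Solving for $n$ gives (1.2). The next theorem shows that the gap does not depend on heavy tails alone.

**Theorem 5.2.** *Let $q\in[2,\infty]$ and $\beta_k\asymp k^{-r}$ with $r>0$. Put*

$$\nu=\frac{1+1/r}{1-1/q}.$$

*If $\nu<2$, both minimax rates equal $n^{-s/(2s+p)}$. If $\nu>2$, they are*

$$\rho_n=n^{-1/\max(\nu,\;2+p/s)},\qquad\rho_n^{\rm blind}=n^{-1/(\nu+p/s)}.$$

*For $s\le1$, the first rate is again attained with $b=\tau\asymp n^{p/(2s+p)}$.*

The main cases are the following.

| Errors and mixing | All estimators | Order-blind estimators |
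|---|---|---|
| finite variance, $\beta_k=\exp(-ck^{\lambda})$ | $n^{-\frac s{2s+p}}$ | $\big((\log n)^{1/\lambda}/n\big)^{\frac s{2s+p}}$ |
| finite variance, $\beta_k\asymp k^{-r}$, $r>0$ | $n^{-\min(\frac s{2s+p},\frac r{2r+2})}$ | $n^{-1/(2+2/r+p/s)}$ |
| bounded, $\beta_k\asymp k^{-r}$, $r<1$ | $n^{-\min(\frac s{2s+p},\frac r{r+1})}$ | $n^{-1/(1+1/r+p/s)}$ |

With finite variance, the block forest keeps the rate of independent data as soon as $r\ge2s/p$. No order-blind method keeps it, even under exponential mixing.

The rates also govern the mean squared error.

**Theorem 5.3.** *Let $q=2$, $s\le1$ and $\beta_k\asymp k^{-r}$ with $r>0$. Then $\inf_{\hat f_n}\sup_{\mathcal M}\mathbb E[\hat f_n(X)-f(X)]^2$ is of order $\rho_n^2$. If the infimum is restricted to order-blind estimators, it is of order $(\rho_n^{\rm blind})^2$.*

For $r>2$ and $p\ge2$, Theorem 4.2 shows that the block forest itself attains this risk. In general, we combine block forests of several depths.

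### 5.2. Origin of the gap

The order-blind lower bound uses rare episodes during which the covariate stays in one small cell and the errors lean to one side. In the ordered sample, an episode is easy to recognise. In the shuffled sample, it looks like a bump of $f$.

Dependent errors are essential for this. If $\mathbb E[\epsilon_t\mid X_t,(W_u)_{u<t}]=0$ and $\tau=o(n)$, the error is $O_{\mathbb P}(\omega_\tau+\sqrt{\tau/n})$ already for $b=1$, at any mixing rate (Remark A.4). Exogeneity is essential too. If one only assumes $\mathbb E[\epsilon_t\mid X_t]=0$, no estimator improves on $\rho_n^{\rm blind}$ (Remark A.6).

## 6. Conclusion

With dependent errors, reducing the depth of the trees is the best that an order-blind method can do in the worst case. The resulting loss comes in part from discarding the time order. Growing each tree on one block, with as many leaves as observations, removes exactly that part, and the mixing rate need not be known.

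These are worst-case statements, and an ordinary forest may do well on a particular series. Our lower bound covers Breiman's forest, but our upper bounds use splits which do not depend on the data. We have not analysed block forests with CART splits, nor adaptation to unknown smoothness.

## Appendix A. Proofs

We discard the last $n-Bb$ observations. This at most halves $n$, and $d(m/2)\le\sqrt2\,d(m)$, so we may assume $n=Bb$ in the upper bounds. We use Berbee's coupling in the following iterated form.

**Lemma A.1** ([2, 22]). *Consider finitely many finite time intervals, any two of which are at distance at least $k$. On an enlarged probability space, there are independent copies of the corresponding segments of $(W_t)$. Each copy has the law of its original, and differs from it with probability at most $\beta(k)$.*

All couplings are constructed independently of the $\Theta_j$. By **H1**, each leaf has $\mu$-measure between $1/(\kappa\tau)$ and $\kappa/\tau$.

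### A.1 Two lemmas

For a function $\xi_t=\xi(W_t)$ of one observation, define

$$F_j(x)=V_j(x)\,\xi_{t_j(x)},\qquad G_\xi(x)=\frac\tau n\sum_{j=1}^B\big(F_j(x)-\mathbb EF_j(x)\big).$$

**Lemma A.2.** *Suppose that $\mathbb E[|\xi_t|^q\mid X_t]\le1$, or that $|\xi_t|\le1$ if $q=\infty$. For every $a\ge1$, we can write $G_\xi=G'+G''$ with*

$$\mathbb EG'(X)^2\le2\kappa\frac\tau n\Big(3+\frac{4v_a}b\Big),\qquad\mathbb E|G''(X)|\le2\kappa\min\big(\beta_a^{1-1/q},\|\xi\|_\infty\beta_a\big). \tag{A.1}$$

*If $b=\tau$, then also, for every $x$,*

$$\mathbb EG'(x)^2\le2\kappa\frac{\tau+a}n,\qquad\mathbb E|G''(x)|\le2\sqrt{\kappa\beta_a}. \tag{A.2}$$

*Proof.* An observation affects only one leaf of its tree. Hence

$$\int|F_j|\,d\mu\le\frac\kappa\tau\sum_{t\in H_j}|\xi_t|,\qquad\int F_j^2\,d\mu\le\frac\kappa\tau\sum_{t\in H_j}\xi_t^2. \tag{A.3}$$

Gather the blocks into groups of $g=\lceil a/b\rceil$ consecutive blocks, the last group being possibly shorter. Apply Lemma A.1 to the odd groups, and separately to the even groups. Let $F_j^*$ be computed from the copies, with the same $\Theta_j$, and put

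$$G'=\frac\tau n\sum_j(F_j^*-\mathbb EF_j),\qquad G''=\frac\tau n\sum_j(F_j-F_j^*).$$

Let $\mathcal E_t$ be the event that the group containing $t$ differs from its copy. It has probability at most $\beta_a$. By (A.3),

$$\mathbb E|G''(X)|\le\frac\kappa n\sum_{t=1}^n\mathbb E\big[(|\xi_t|+|\xi_t^*|)\mathbf 1_{\mathcal E_t}\big],$$

and Hölder's inequality gives the second bound in (A.1).

For the first bound, view $F_j$ as a random element of $L^2(\mu)$. By (A.3) and Minkowski's inequality, the $L^q$ norm of $\|F_j\|_{L^2(\mu)}$ is at most $\sqrt{\kappa b/\tau}$. Let

$$c_i=\mathbb E\langle F_j-\mathbb EF_j,\;F_{j+i}-\mathbb EF_{j+i}\rangle.$$

Then $|c_0|$ and $|c_1|$ are at most $\kappa b/\tau$. For $i\ge1$, Lemma A.1 in its two-block form gives a copy $\tilde F$ of $F_{j+i+1}$ which is independent of $F_j$ and differs from $F_{j+i+1}$ with probability at most $\beta_{ib}$. Therefore

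$$|c_{i+1}|=|\mathbb E\langle F_j,F_{j+i+1}-\tilde F\rangle|\le\frac{2\kappa b}\tau\,\beta_{ib}^{1-2/q}.$$

By monotonicity, $\sum_{i=1}^{g-2}\beta_{ib}^{1-2/q}\le v_a/b$. A group of $g'\le g$ blocks thus has total variance at most $g'(\kappa b/\tau)(3+4v_a/b)$. Variances add over the copies of the odd groups, and over those of the even groups. Combining the two sums costs a factor $2$, which proves (A.1).

If $b=\tau$, then for each $x$,

$$\mathbb EF_j(x)^2\le\sum_{t\in H_j}\mathbb E\big[\xi_t^2\mathbf 1_{X_t\in A(x,\Theta_j)}\big]\le\kappa.$$

A group of $g'$ blocks then has variance at most $\kappa gg'$ at $x$, so $\mathbb EG'(x)^2\le2\kappa g/B\le2\kappa(a+\tau)/n$. Finally, $\mathbb E|F_j(x)-F_j^*(x)|\le2\sqrt{\kappa\beta_a}$ by the Cauchy–Schwarz inequality. □

The second lemma shows that few points lack trees with a non-empty leaf. Put $\pi(x)=(\tau/b)\,\mathbb EV_1(x)$. Then $\pi\le\kappa$ and, taking $\xi=1$,

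$$\frac\tau nN(x)=\pi(x)+G_1(x). \tag{A.4}$$

**Lemma A.3.** *For every $k\ge1$, we have $\mu\{\pi<1/(8\kappa k)\}\le4\beta_k$.*

*Proof.* Fix the partition, and let $\pi_A$ be the probability that the leaf $A$ is visited during $H_1$. Call $A$ *poor* if $\pi_A<b/(4\kappa k\tau)$. A poor leaf satisfies $\pi_A\le1/4$ and $\pi_A\le b\mu(A)/(4k)$. Let $u$ be the total measure of the poor leaves.

Consider the $m=\lceil b/k\rceil$ times $1,1+k,\dots,1+(m-1)k$, which all lie in $H_1$. Just before any one of them, let $U$ be the union of the poor leaves not visited at the earlier ones. Then $\mathbb E\mu(U)\ge3u/4$. By the definition of $\beta(k)$, the current covariate falls in $U$ with probability at least $3u/4-\beta_k$. Each such event reveals a new poor leaf, so

$$m\Big(\frac{3u}4-\beta_k\Big)\le\sum_{A\text{ poor}}\pi_A\le\frac{mu}4.$$

Thus $u\le2\beta_k$ for every partition. If $\pi(x)<1/(8\kappa k)$, Markov's inequality shows that $A(x,\Theta)$ is poor with probability at least $1/2$. Fubini's theorem concludes the proof. □

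### A.2 Proofs for the block forest

*Proof of Theorem 4.1.* The event $\{V_j(x)=1,\ t_j(x)=t\}$ is determined by $\Theta_j$ and $(X_u)_{u\le t}$. Exogeneity therefore gives

$$\mathbb E[V_j(x)\epsilon_{t_j(x)}]=0. \tag{A.5}$$

Let $e(x)=|\hat f_n(x)-f(x)|\le2L$, and put

$$\Omega(x)=\frac\tau n\sum_jV_j(x)\operatorname{osc}(f,A(x,\Theta_j)).$$

Truncation cannot increase the error, so $e\cdot\tau N/n\le|G_\epsilon|+\Omega$. This also holds when $N=0$. With (A.4), we obtain

$$e(x)\pi(x)\le R(x):=|G_\epsilon(x)|+2L|G_1(x)|+\Omega(x). \tag{A.6}$$

Since $\mathbb E[V_j(x)\mid\Theta_j]\le\kappa b/\tau$, we have $\mathbb E\Omega(x)\le\kappa\omega_\tau$. Applying (A.1) to $\epsilon/\sigma$ and to $1$, and optimising over $a$, gives

$$\mathbb ER(X)\le C\big(\omega_\tau+\sqrt{\tau/n}+d(nb/\tau)\big).$$

By Lemma A.3, $e\le8\kappa kR$ outside a set of measure at most $4\beta_k$. The result follows from Markov's inequality. □

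*Proof of Theorem 4.2.* For $b=\tau$, the term $\Omega(x)$ is at most the mean of $B=n/\tau$ independent oscillations, each bounded by $2L$. Hence $\mathbb E\Omega(x)^2\le\omega_\tau^2+4L^2\tau/n$. By (A.2), we have $R\le R'+R''$ with non-negative terms such that, for every $x$,

$$\mathbb ER'(x)^2\le C\Big(\omega_\tau^2+\frac{\tau+a}n\Big),\qquad\mathbb ER''(x)\le C\sqrt{\beta_a}. \tag{A.7}$$

From (A.6), $e\le R'/\pi+\min(2L,R''/\pi)$, and so

$$e^2\le\frac{2R'^2}{\pi^2}+\frac{4LR''}\pi.$$

By Lemma A.3, the integrals of $\pi^{-1}$ and $\pi^{-2}$ are at most $C(1+\sum_kk\beta_k)$. It remains to integrate. □

When the leaves store averages, let $F_j(x)$ be the average of the $\xi_t$ in the leaf. The inequalities (A.3) and the pointwise bound on $\mathbb EF_j(x)^2$ are unchanged, and strict exogeneity gives (A.5). Both proofs therefore apply.

*Proof of Corollary 4.3.* The number of cuts of $A(x,\Theta)$ along coordinate $i$ is binomial with parameters $D$ and $p_{n,i}$. As in [11], the expected side length is $(1-p_{n,i}/2)^D$, so $\omega_\tau^2\le C\tau^{-\alpha}$. With $a=\lceil n^{2/(r+2)}\rceil$, the last two terms of Theorem 4.2 are $O(n^{-r/(r+2)})$. They are negligible because $\alpha/(1+\alpha)<1/2<r/(r+2)$. □

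**Remark A.4.** If $\mathbb E[\epsilon_t\mid X_t,(W_u)_{u<t}]=0$, then $G_\epsilon(x)$ is a sum of orthogonal terms, and $\mathbb EG_\epsilon(x)^2\le\kappa\sigma^2\tau/n$. If $\tau=o(n)$, then $G_1(X)\to0$ in probability. The inequality $e\,(\pi+G_1)\le|G_\epsilon|+\Omega$ and Lemma A.3 give $e(X)=O_{\mathbb P}(\omega_\tau+\sqrt{\tau/n})$.

### A.3 Upper bounds in Theorems 5.1 and 5.2

For $s\le1$, cyclic partitions have $\omega_\tau\le C\tau^{-s/p}$. Theorem 4.1 gives, uniformly over $\mathcal M$,

$$|\hat f_n(X)-f(X)|=O_{\mathbb P}\big(\tau^{-s/p}+\sqrt{\tau/n}+d(nb/\tau)\big). \tag{A.8}$$

We first extend (A.8) to $s>1$, when its right-hand side tends to zero.

Polynomials $P$ of degree less than $s$ on the unit cube satisfy $\|\nabla P\|_\infty\le C\|P\|_\infty$. Hence there is a power of two $m_0$ with the following property: if one point $u_i$ is chosen in each of the $m_0^p$ regular subcubes, then $\|P\|_\infty\le2\max_i|P(u_i)|$.

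Take a cyclic partition whose depth is a multiple of $p$, and gather its leaves into cubes $\bar A$ of $m_0^p$ leaves. On each $\bar A$, fit such a polynomial by least squares to all the observations stored by the forest in these leaves. For $b=1$, this estimator is order-blind.

Let $\psi$ be the vector of monomials in coordinates rescaled to $\bar A$. The stored observations contain $\min_{\bar A}N$ disjoint sets with one point in each leaf. The least eigenvalue of the Gram matrix of $\psi$ is therefore at least $c\min_{\bar A}N$. On $\bar A$, the function $f$ is within $C\tau^{-s/p}$ of its Taylor polynomial. Identity (A.5) also holds for $\psi(X_t)\epsilon_t$. So for $x\in\bar A$,

$$|\hat f_n(x)-f(x)|\le C\,\frac{\max_{\bar A}|G_{\psi\epsilon}|+\tau^{-s/p}\max_{\bar A}(\pi+G_1)}{\min_{\bar A}(\pi+G_1)}.$$

For any function $u$ which is constant on leaves, the maximum of $|u|$ over the cube $\bar A$ containing $X$ has expectation at most $\kappa^2m_0^p\,\mathbb E|u(X)|$. Apply this to $G_{\psi\epsilon}$, to $G_1$ and to the indicator of $\{\pi<1/(8\kappa k)\}$. Lemmas A.2 and A.3 then give (A.8).

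It remains to choose the parameters. If $q=2$, then $d(m)=\inf_a\{\sqrt{a/m}+\sqrt{\beta_a}\}$, and the choices stated in Theorem 5.1 give the two rates.

Now let $\beta_k\asymp k^{-r}$. If $\nu<2$, then $r(1-2/q)>1$, so $v_a$ is bounded and $d(m)\le Cm^{-1/2}$. If $\nu>2$, then $v_a\le Ca^{1-r(1-2/q)}$, and $a=\lceil m^{1/(1+r)}\rceil$ gives $d(m)\le Cm^{-1/\nu}$. The rate of all estimators follows with $b=\tau\asymp n^{p/(2s+p)}$. The order-blind rate follows with $b=1$ and $\tau\asymp n^{p/(s\max(\nu,2)+p)}$. □

### A.4 Lower bounds in Theorems 5.1 and 5.2

We argue cell by cell, as in Assouad's lemma [21]. Let $\tau=m^p$, and divide $[0,1]^p$ into equal cubes $A_1,\dots,A_\tau$. Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)^p$ and equal to $1$ on a set of volume at least $1/2$. Let $\varphi$ consist of one rescaled copy of it in each cube. For $\theta\in\{-1,1\}^\tau$, put

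$$f_\theta=\delta\,\theta_i\,\varphi\quad\text{on }A_i.$$

This function satisfies **H3** if $\delta\le c\tau^{-s/p}$.

Suppose that $X$ is uniform, and that changing any one $\theta_i$ changes the law of the available data by at most $1-\eta$ in total variation. At a point of $A_i$ where $\varphi=1$, the probabilities of an error of at least $\delta$ under $\theta_i=1$ and $\theta_i=-1$ add up to at least $\eta$. Averaging over $\theta$ and $X$ gives

$$\max_\theta\,\mathbb P_\theta\big(|\hat f_n(X)-f_\theta(X)|\ge\delta\big)\ge\eta/4. \tag{A.9}$$

For an order-blind estimator, the available data are the multiset of the $n$ pairs.

**Proposition A.5.** *Let $\Lambda\ge1$ be an integer such that $w=\Lambda\tau/n$ satisfies $w\le1/2$, and $w\le2\beta_k$ for $1\le k<\Lambda$. Let $\delta=c\min(w^{1-1/q},\tau^{-s/p})$, with $c$ small enough. For every order-blind estimator, there is a process in $\mathcal M$, with uniform covariates and strictly exogenous errors, such that*

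$$\mathbb P\big(|\hat f_n(X)-f(X)|\ge\delta\big)\ge1/192.$$

*If $\tau=1$, this holds for every estimator.*

*Proof.* **Construction.** To each $t\in\mathbb Z$, attach the following marks, all independent:

- $E_t$, Bernoulli with parameter $\tau/(4n)$;
- $C_t$, Bernoulli with parameter $w/72$;
- $I_t$, uniform on $\{1,\dots,\tau\}$;
- $Q_t$ and $U_t$, uniform on $[0,1]$.

A time $u$ with $E_u=1$ is a *start*, with label $I_u$. We say that $t$ is *in an episode* if $(t-\Lambda,t]$ contains a start, and we then denote the latest one by $t^-$. Put $J_t=I_{t^-}$ in an episode, and $J_t=I_t$ otherwise. Define

$$Z_t=\begin{cases}\theta_{J_t}&\text{if }C_t=1,\\ 2\cdot\mathbf 1_{U_t\le Q_{t^-}}-1&\text{if }C_t=0\text{ and }t\text{ is in an episode},\\ 0&\text{otherwise.}\end{cases}$$

Using further independent marks at time $t$, draw $X_t$ uniformly in $A_{J_t}$. Let $Y_t=MZ_t$ with probability $\varphi(X_t)$, and $Y_t=0$ otherwise, where $M=72\delta/w$.

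**The process belongs to $\mathcal M$.** It is stationary, and $X_t$ is uniform and independent of $(E_u)_u$ and $C_t$. The whole covariate sequence is independent of the marks $C$, $Q$ and $U$, and the second line in the definition of $Z_t$ has mean zero. Hence

$$\mathbb E[Y_t\mid X_u,\,u\in\mathbb Z]=M\frac w{72}\,\theta_{J_t}\varphi(X_t)=f_\theta(X_t).$$

Moreover, $\mathbb P(Z_t\ne0\mid X_t)\le w/72+w/4\le w$. The conditional $L^q$ norm of $\epsilon_t$ is thus at most $2Mw^{1/q}\le144c\le\sigma$.

The observation $W_t$ depends only on the marks in $(t-\Lambda,t]$, so $\beta(k)=0$ for $k\ge\Lambda$. For smaller $k$, replace the marks of the times $u\le0$ by an independent copy. This produces a copy of $(W_t)_{t\ge1}$ which is independent of the past. It equals the original unless one of the two versions has a start in $(1-\Lambda,0]$. Therefore $\beta(k)\le2\Lambda\tau/(4n)=w/2\le\beta_k$.

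**An episode hides the signal.** Fix $i$. Since $\Lambda\le n/2$, there is a start with label $i$ in $[1,n-\Lambda+1]$ with probability at least $1-e^{-1/8}\ge1/9$. Let $t_0$ be the first one. Given $t_0$, the next $\Lambda-1$ times contain no start with probability at least $3/4$.

Let $K$ be the number of $t\in[1,n]$ with $C_t=1$ and $J_t=i$. Its mean is $\Lambda/72$, so $\mathbb P(K>\Lambda/3)\le1/24$. Thus, with probability at least $1/12-1/24=1/24$, the time $t_0$ exists, its episode is not interrupted, and $K\le\Lambda/3$. This event depends only on the marks $E$, $I$ and $C$.

On this event, let $\mathcal N$ be the set of $t\in[t_0,t_0+\Lambda)$ with $C_t=0$. Its cardinality $N_0$ is at least $2\Lambda/3$. Condition on all the marks $E,I,C,Q,U$, except $Q_{t_0}$ and $(U_t)_{t\in\mathcal N}$. This fixes every $J_t$, and every $Z_t$ outside $\mathcal N$. The number of $t\in\mathcal N$ with $Z_t=1$ is uniform on $\{0,\dots,N_0\}$, because

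$$\int_0^1\binom{N_0}{l}y^l(1-y)^{N_0-l}\,dy=\frac1{N_0+1}.$$

The multiset $\{(J_t,Z_t):1\le t\le n\}$ is determined by the number of pairs equal to $(i,1)$, through a map which does not depend on $\theta_i$. Changing $\theta_i$ shifts this uniform count by $K$. The two conditional laws of the multiset are therefore at distance $K/(N_0+1)\le1/2$.

Removing the conditioning, their distance is at most $1-1/48$. The multiset of the $(X_t,Y_t)$ is obtained from that of the $(J_t,Z_t)$ by a randomisation which does not depend on $\theta$. So (A.9) applies with $\eta=1/48$.

**The case $\tau=1$.** Modify the construction by setting $Z_t=\theta_{J_t}$ in an episode and $Z_t=0$ otherwise. Take $M=\delta/w'$, where $w'\in[w/5,w/4]$ is the probability of being in an episode. The moment and mixing bounds hold as before, and $\mathbb E[Y_t\mid X_t]=f_\theta(X_t)$. When $\tau=1$, the covariates are independent of the episodes, so the errors are strictly exogenous.

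The ordered sample depends on $\theta_i$ only if $(1-\Lambda,n]$ contains a start with label $i$. This has probability at most $3/8$, so (A.9) applies to every estimator with $\eta=5/8$. □

**Remark A.6.** The last construction uses $\tau=1$ only for exogeneity. If that condition is weakened to $\mathbb E[\epsilon_t\mid X_t]=0$, the lower bound of Proposition A.5 holds for every $\tau$ and every estimator.

We can now prove the lower bounds.

*The term $n^{-s/(2s+p)}$.* This bound is classical [20]. Take independent observations with $Y_t\in\{-\sigma/2,\sigma/2\}$ and regression function $f_\theta$, where $\tau\asymp n^{p/(2s+p)}$ and $\delta=c\tau^{-s/p}$. Changing one $\theta_i$ gives a Kullback–Leibler divergence of at most $Cn\delta^2/\tau\le1/2$. By Pinsker's inequality, (A.9) holds with $\eta=1/2$.

*Theorem 5.1.* Let $\gamma=s/(2s+p)$ for order-blind estimators, and $\gamma=1/2$ for arbitrary estimators. Put

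$$u=\min_{a\ge1}\max\big\{(a/n)^\gamma,\sqrt{\beta_a}\big\}.$$

Then $u\to0$, $u\ge n^{-\gamma}$, and the corresponding infimum in the theorem lies between $u$ and $2u$.

Take $\Lambda=\lceil nu^{1/\gamma}\rceil$, and let $\tau$ be the largest $p$-th power not exceeding $u^{2-1/\gamma}$. In particular, $\tau=1$ when $\gamma=1/2$. We have $2^{-p}u^2\le w\le2u^2$ and $\tau^{-s/p}\ge u$. If $1\le k<\Lambda$, then $(k/n)^\gamma<u$, which forces $\beta_k\ge u^2\ge w/2$. For large $n$, Proposition A.5 applies with $\delta\asymp u$.

*Theorem 5.2.* Only the case $\nu>2$ remains. Take $\tau\asymp n^{p/(s\nu+p)}$ for order-blind estimators, and $\tau=1$ for arbitrary estimators. Let $\Lambda=\lceil c_1(n/\tau)^{1/(1+r)}\rceil$. For large $n$, we have $w\Lambda^r\le(2c_1)^{1+r}$, so Proposition A.5 applies if $c_1$ is small. Since $w^{1-1/q}\asymp(\tau/n)^{1/\nu}$, it gives $n^{-1/(\nu+p/s)}$ and $n^{-1/\nu}$ respectively. □

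## Appendix B. Tool to obtain the mean squared error

The following lemma uses the intersection of confidence intervals of [9].

**Lemma B.1.** *Let $0<\rho\le1/4$ and $h_i=2^i\rho$, and let $I$ be the last index with $h_I\le1/4$. Suppose that estimators $g_0,\dots,g_I$ satisfy $\mathbb P(|g_i(X)-f(X)|>C_1h_i)\le\eta_i$. Then some function $\hat g$ of $g_0,\dots,g_I$ satisfies*

$$\mathbb E[\hat g(X)-f(X)]^2\le C\Big(\rho^2+\sum_{i=0}^Ih_i^2\eta_i\Big).$$

*Proof.* At $x$, take the least $i$ for which the intervals $[g_j(x)-C_1h_j,\,g_j(x)+C_1h_j]$, $i\le j\le I$, intersect. Output the midpoint of the intersection, truncated at $L$.

If all the intervals contain $f(x)$, the error is at most $2C_1\rho$. Otherwise, let $j$ be the last index whose interval misses $f(x)$. If $j<I$, the midpoint and $f(x)$ both lie in the next interval, so the error is at most $4C_1h_j$. If $j=I$, it is at most $2L\le16Lh_I$. □

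*Proof of Theorem 5.3.* The lower bounds follow from Theorem 5.2. For the upper bounds, we apply Lemma B.1 for large $n$, using cyclic partitions with $h_i^{-p/s}\le\tau_i\le2h_i^{-p/s}$ leaves.

**Order-blind estimators.** Take $\rho=\rho_n^{\rm blind}$. Let $g_i$ be the estimator (2.1) with $b=1$ and $\tau=\tau_i$, computed from the responses $T_{1/h_i}Y_t$. The variables $\xi_t=T_{1/h_i}Y_t-f(X_t)$ satisfy

$$|\mathbb E[\xi_t\mid X_t]|\le Ch_i,\qquad\mathbb E[\xi_t^2\mid X_t]\le C,\qquad|\xi_t|\le C/h_i.$$

Here $\pi\ge1/\kappa$. The argument leading to (A.6) gives $|g_i-f|\le C(h_i+|G_\xi|+|G_1|)$. By (A.1) and Markov's inequality, for $C_1$ large enough we may take

$$h_i^2\eta_i\le C\inf_a\Big(\frac{\tau_ia}n+\beta_a\Big)\le C\Big(\frac{\tau_i}n\Big)^{r/(1+r)}.$$

These bounds decrease geometrically, and $\tau_0/n\le2\rho^{2+2/r}$. Their sum is $O(\rho^2)$.

**All estimators.** Take $\rho=\rho_n$ as in Theorem 5.2, so that $n\rho^{2+p/s}\ge1$ and $\rho^2\ge n^{-r/(1+r)}$. Put

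$$K_i=i+1,\qquad m_i=\Big\lfloor\frac n{2K_i}\Big\rfloor,\qquad k_i=\Big\lceil\frac{nh_i^{2+p/s}}{K_i}\Big\rceil.$$

Cut the sample into $2K_i$ stretches of length $m_i$, and keep every other stretch. In each of them, keep every $k_i$-th observation. Since $nh_i^{2+p/s}\ge4^i\ge K_i$, the number $n_i$ of observations left in a stretch satisfies

$$n_i\ge m_i/k_i\ge\tau_i/(16h_i^2)\ge\tau_i.$$

Grow a block forest with $b=\tau=\tau_i$ on each thinned stretch. Let $g_i$ be the median of these $K_i$ forests, as in the median-of-means method [13].

The thinned process satisfies **H2**, and its mixing coefficient at lag $l$ is at most $\beta_{k_il}$. By Lemma A.3, its function $\pi$ is at least $1/(8\kappa)$ outside a set of measure $4\beta_{k_i}$. This set is the same for all stretches.

Let $a=\lceil n^{1/(1+r)}\rceil$, and apply (A.7) to the thinned process with the lag $\lceil a/k_i\rceil$. For every $x$,

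$$\mathbb ER(x)\le C\big(h_i+\sqrt{K_ia/n}+\sqrt{\beta_a}\big)\le Ch_i.$$

Outside the exceptional set, each forest therefore errs by more than $C_1h_i$ with probability at most $1/256$, for $C_1$ large enough. If the forests were independent, at least half of them would do so with probability at most $2^{K_i}256^{-K_i/2}=8^{-K_i}$. By Lemma A.1, we may take

$$\eta_i=4\beta_{k_i}+8^{-i}+K_i\beta_{m_i}.$$

In $\sum_ih_i^2\eta_i$, the second term contributes at most $2\rho^2$. The third contributes $O(n^{-r}(\log n)^{1+r})=o(\rho^2)$. The first contributes at most

$$Cn^{-r}\sum_{i=0}^IK_i^r\,h_i^{\,2-r(2+p/s)}.$$

If $r(2+p/s)>2$, this is at most $C\rho^2(n\rho^{2+p/s})^{-r}\le C\rho^2$. Otherwise, it is $O(n^{-r}(\log n)^{1+r})=o(\rho^2)$. Lemma B.1 concludes the proof. □
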